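\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\let\phi\varphi
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}

\title{Sparse Recovery from Arbitrary Rectilinear Grids:\\
Separable Nonlinear Inverse Problems in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imaging, heat-source localization and relaxometry, each source is described by several parameters, and the data are often collected on a rectilinear grid. Existing guarantees for recovering signed sources by convex programming rely on regularity bounds that degenerate when the grid is sparse or uneven. We ask whether one separation condition, expressed through the correlation function, works for all grids at once. The answer is yes whenever the correlation along each axis is totally positive. With $p$ parameters per source, total-variation minimization recovers any number of signed sources, provided that every two are $\log_2p+C$ half-widths of the correlation apart along some axis. Recovery is stable, and all constants are absolute. No differentiability is assumed, and the sources need not be near any sensor. For stable recovery, the threshold is optimal up to the additive constant, over all estimators. The grid structure cannot be dropped: an arbitrarily small displacement of one sensor can destroy exact recovery at any separation.
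\end{abstract}

\section{Introduction}

\subsection{Separable Problems with Several Parameters}\label{sec:models}

In a separable nonlinear (SNL) inverse problem, one observes
\begin{equation}\label{eq:model}
y=\sum_{i=1}^k c_i\,\phi(\theta_i)
\end{equation}
and seeks the parameters $\theta_i\in\R^p$ and the nonzero real amplitudes $c_i$. We study models whose features factor over the coordinates:
\[
\phi(a)=\phi_1(a_1)\otimes\cdots\otimes\phi_p(a_p),
\qquad a\in I:=I_1\times\cdots\times I_p .
\]
Each $I_l\subset\R$ is compact, for instance an interval or a finite set. Each $\phi_l:I_l\to\R^{n_l}$ is continuous and injective, with $\|\phi_l\|_2\equiv1$.

Such models arise when the sensors form a rectilinear grid $S_1\times\cdots\times S_p$, where the $S_l$ are arbitrary finite sets with at least two points. Then $\phi_l(t)$ is the normalization of a vector of responses $(\psi_l(s,t))_{s\in S_l}$. We keep three examples in mind.
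\begin{itemize}
\item \emph{Gaussian deconvolution}: $\psi_l(s,t)=e^{-(s-t)^2/(2\sigma^2)}$. Rows and columns of pixels may be unevenly spaced or missing.
\item \emph{Heat-source localization}: the temperature obeys $\partial_Tu=\sum_l\partial_l(K_l(x_l)\partial_lu)$ on $[0,1]^p$ with Neumann boundary conditions, and is measured at one time $T\le1$. The conductivities $K_l$ are measurable, and bounded above and below by positive constants. Here $\psi_l$ is a one-dimensional heat kernel.
\item \emph{Multidimensional relaxometry}: $\psi_l(s,t)=e^{-st}$, where $t$ is a decay rate and $s$ an acquisition setting \cite{VSH}.
\end{itemize}
The sources are not assumed to lie on a grid.

\subsection{Recovery via Convex Programming}

We encode the unknowns in the measure $\mu=\sum_ic_i\delta_{\theta_i}$ and minimize the total-variation (TV) norm over signed measures on $I$:
\begin{equation}\label{eq:tv}
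\underset{\tilde\mu}{\text{minimize}}\quad\|\tilde\mu\|_{\TV}
\qquad\text{subject to}\quad
\Big\|\int\phi\dd\tilde\mu-y\Big\|_2\le\delta .
\end{equation}
For noiseless data, $\delta=0$. Whether this succeeds depends on the correlation function
\[
\rho(a,b):=\ip{\phi(a)}{\phi(b)}=\prod_l\rho_l(a_l,b_l),
\qquad \rho_l(t,t'):=\ip{\phi_l(t)}{\phi_l(t')} .
\]

\subsection{One Separation Condition for All Grids}

Bernstein, Liu, Papadaniil and Fernandez-Granda \cite{BLPF} proved exact recovery for $p=1$ when the sources are separated relative to the decay of $\rho$. They sketched a construction for $p>1$ and left its analysis open. Their separation depends on bounds for the concavity of $\rho$ and for several of its derivatives. They point out that these bounds can fail even for a Gaussian kernel, if the samples are sparse or far from a source.

This raises a question. \emph{Is there a separation, measured by the correlation alone, that suffices for every grid of sensors? If so, how must it grow with $p$?}

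The question does not reduce to $p$ one-dimensional problems. Two sources that are far apart along one axis may be arbitrarily close along the others, so no projection of the support need be separated. We show that such a separation exists for all the models above, and that for stable recovery it equals $\log_2p+O(1)$.

\subsection{Organization}

Section~\ref{sec:main} states the results and reviews related work. Section~\ref{sec:proof} constructs the dual certificates. Section~\ref{sec:counter} proves the negative results. Two auxiliary arguments are in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Total Positivity and Separation}

A kernel $M$ on an ordered set is $\mathrm{TP}_r$ if $\det[M(t_i,t'_j)]_{i,j\le m}\ge0$ for all $m\le r$, $t_1<\dots<t_m$ and $t'_1<\dots<t'_m$.

\begin{condition}[Total positivity]\label{cond}
Each of $\rho_1,\dots,\rho_p$ is $\mathrm{TP}_5$.
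\end{condition}

The models of Section~\ref{sec:models} satisfy this condition for every grid and every conductivity (Appendix~\ref{app:models}). We measure distance by counting half-widths of the correlation.

\begin{definition}[Separation]
For $t\le t'$ in $I_l$, let $d_l(t,t')=d_l(t',t)$ be the largest $m$ for which there are points $t\le x_0<\dots<x_m\le t'$ of $I_l$ with $\rho_l(x_{j-1},x_j)\le1/2$ for all $j$. The separation of the support is
\[
\Delta:=\min_{i\ne j}\ \max_{l}\ d_l(\theta_{i,l},\theta_{j,l}).
\]
\end{definition}

This distance adapts to the local sampling density and conductivity. The intermediate points $x_j$ are needed, because low correlation between the sources is not enough. For $\phi(t)=(\cos t,\sin t)$ on $[0,\pi/2]$, the endpoints are uncorrelated, yet $\sqrt2\,\delta_{\pi/4}$ gives the same data as $\delta_0+\delta_{\pi/2}$ and has smaller norm.

\subsection{Exact Recovery}

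\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. If Condition~\ref{cond} holds and
\begin{equation}\label{eq:sep}
\Delta\ge\log_2\min(p,k)+C_0,
\end{equation}
then $\mu$ is the unique solution of Problem~\eqref{eq:tv} with $\delta=0$.
\end{theorem}

The theorem can be translated into a count of grid lines. Suppose that the $I_l$ are intervals and that, for some $A,\sigma>0$,
\begin{equation}\label{eq:gauss}
0\le\psi_l(s,t)\le Ae^{-(s-t)^2/(A\sigma^2)},
\qquad \psi_l(s,t)\ge1/A\quad\text{if }|s-t|\le\sigma .
\end{equation}
This holds for Gaussian deconvolution. It also holds for the heat kernel multiplied by $\sqrt T$, with $\sigma=\sqrt T$. For $s\in S_l$, count the points of $S_l$ within distance $\sigma$ of $s$. Let $B$ bound the ratio of any two such counts on the same axis.

\begin{corollary}[Proof in Appendix~\ref{app:models}]\label{cor}
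Assume Condition~\ref{cond} and \eqref{eq:gauss}. There is a constant $C_A$, depending only on $A$, such that exact recovery holds in the following situation. For every two sources there is an axis $l$ on which at least $\log_2p+C_0+1$ points of $S_l$ lie between them, at mutual distances at least $C_A\sigma\sqrt{1+\log B}$.
\end{corollary}

The grid may have arbitrarily large holes, and the sources may lie inside them. For a uniform grid of spacing $h$ covering the domain, $B\le2$. An $\ell_\infty$ separation of order $(h+\sigma)(1+\log p)$ then suffices, for every $k$ and every ratio $h/\sigma$.

\subsection{Robustness to Noise}

Define the near regions $\cN_i:=\{\theta\in I:\rho(\theta_i,\theta)>1/2\}$ and the far region $\cF:=I\setminus\bigcup_i\cN_i$.

\begin{theorem}\label{thm:noise}
Assume Condition~\ref{cond} and \eqref{eq:sep}. Suppose that the data \eqref{eq:model} are perturbed by a vector of norm at most $\delta$. Then every solution $\hat\mu$ of Problem~\eqref{eq:tv} satisfies
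\[
\sum_i|\hat\mu(\cN_i)-c_i|
+\sum_i\int_{\cN_i}\|\phi(\theta)-\phi(\theta_i)\|_2^2\dd|\hat\mu|(\theta)
+|\hat\mu|(\cF)\le C_1\sqrt k\,\delta,
\]
where $C_1$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:exact} is the case $\delta=0$.

\subsection{Optimality}

First, the dependence on the dimension cannot be improved.

\begin{proposition}\label{prop:log}
For all integers $p,\Delta\ge1$ there is a model satisfying Condition~\ref{cond}, and a support of separation $\Delta$, with the following property. For every $\delta>0$ and every estimator $\hat\mu$, some amplitudes and some noise of norm $\delta$ give
\[
\sum_i|\hat\mu(\cN_i)-c_i|\ge\exp\big(p\,2^{-\Delta-1}\big)\sqrt k\,\delta .
\]
\end{proposition}

So the conclusion of Theorem~\ref{thm:noise} can hold for all models and all $k$ only if $\Delta\ge\log_2p-\log_2(2\log C_1)$. Second, the sensors cannot be scattered freely.

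\begin{proposition}\label{prop:grid}
Let $L\ge1$ and $\epsilon>0$. For Gaussian deconvolution in the plane with $\sigma=1$, there are a rectilinear grid, a rectangle $I$ and two positive sources of separation at least $L$ with the following property. One sensor can be moved by less than $\epsilon$ so that $\mu$ is not a solution of the noiseless Problem~\eqref{eq:tv}. The move multiplies each value of $\rho$ by a factor in $[1-\epsilon,1+\epsilon]$.
\end{proposition}

Third, the usual certificate cannot prove Theorem~\ref{thm:exact}. That certificate \cite{BLPF,DP} is the vector $q$ in the span of the $\phi(\theta_i)$ and $\phi'(\theta_i)$ for which $Q=\ip q\phi$ satisfies $Q(\theta_i)=\operatorname{sign}c_i$ and $Q'(\theta_i)=0$. It is valid only if $|Q|\le1$.

\begin{proposition}\label{prop:old}
For every $L$ there is a one-dimensional Gaussian deconvolution problem, with two positive sources of separation at least $L$, for which this function $Q$ exceeds $1$.
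\end{proposition}

\subsection{Related Work}

\subsubsection{Signed Sources}

Guarantees based on separation go back to Cand\`es and Fernandez-Granda \cite{CFG}. Beyond \cite{BLPF}, the closest general theory is that of Poon, Keriven and Peyr\'e \cite{PKP}, who measure separation in the Fisher metric in any dimension. Butucea, Delmas, Dutfoy and Hardy \cite{BDDH} develop this approach for $p=1$. Both works assume quantitative curvature and derivative bounds for a limiting kernel, and require the sampled kernel to be close to it.

For Gaussian deconvolution, the sampling theorem of \cite{BFG} needs two samples near each source on the line, and \cite{MBFG} treats sufficiently fine uniform grids in the plane. These two papers use unnormalized features. The benefit of normalization in source problems is studied in \cite{EN}. For a well-sampled Gaussian, kernel-specific results give smaller separations than ours. Our contribution is uniformity over kernels, grids and the number of sources, with the optimal dependence on $p$.

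\subsubsection{Nonnegative Sources}

Chebyshev systems and total positivity are known to give recovery of nonnegative measures without separation \cite{dCG,SRR}. This extends to product kernels \cite{EBT,KR}, with a number of samples per axis that grows with $k$. Those arguments use the sign constraint.

\subsubsection{Other Connections}

Condition \eqref{eq:sep} reads $2^{-\Delta}\le c/\min(p,k)$. It resembles the coherence condition of Donoho and Elad \cite{DE}, which asks all pairs of features to have correlation $O(1/k)$. A separation logarithmic in the dimension also appears in the analysis of Prony's method for Fourier data \cite{KMPO}.

\section{Proof of the Recovery Results}\label{sec:proof}

Throughout, $C$ denotes an absolute constant that may change from line to line and does not depend on $C_0$.

\subsection{Dual Certificates}

\begin{proposition}[Proof in Section~\ref{sec:build}]\label{prop:cert}
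Under the assumptions of Theorem~\ref{thm:exact}, the sets $\cN_i$ are disjoint. For any $\xi,\zeta\in\{\pm1\}^k$ there are vectors $q,\tilde q$ of norm at most $C\sqrt k$ such that $Q=\ip q\phi$ and $\tilde Q=\ip{\tilde q}\phi$ satisfy $Q(\theta_i)=\xi_i$ and
\begin{align*}
&|Q|\le\tfrac34,\qquad|\tilde Q|\le\tfrac34&&\text{on }\cF,\\
&\xi_iQ>0,\qquad 1-\xi_iQ\ge\tfrac12\big(1-\rho(\theta_i,\cdot)\big),\qquad
|\tilde Q-\zeta_i|\le3(1-\xi_iQ)&&\text{on }\cN_i .
\end{align*}
\end{proposition}

Theorem~\ref{thm:noise} follows by the argument of \cite{AdCG,FG}. Take $\xi_i=\operatorname{sign}c_i$, and let $\zeta_i$ be a sign of $\hat\mu(\cN_i)-c_i$. Since $\mu$ is feasible,
\[
\|\hat\mu\|_{\TV}\le\|\mu\|_{\TV}=\int Q\dd\mu\le\int|Q|\dd|\hat\mu|+2\delta\|q\|_2 .
\]
Hence $\mathcal E:=\int(1-|Q|)\dd|\hat\mu|\le C\sqrt k\,\delta$. As $\|\phi(\theta)-\phi(\theta_i)\|_2^2=2(1-\rho(\theta_i,\theta))$, this bounds the last two terms in the theorem. The first term equals
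\[
\int\tilde Q\dd(\hat\mu-\mu)+\sum_i\int_{\cN_i}(\zeta_i-\tilde Q)\dd\hat\mu-\int_{\cF}\tilde Q\dd\hat\mu,
\]
which is at most $2\delta\|\tilde q\|_2+3\mathcal E$.

To build $q$, we start from $\sum_i\xi_i\phi(\theta_i)$ and correct the effect of each source on the others. The difficulty is that, near $\theta_i$, the tail of a distant feature can have far more curvature than the peak $\rho(\theta_i,\cdot)$. Total positivity shows that along each axis this curvature is dominated by that of one nearby vector, which we call a \emph{guard}. We subtract small multiples of the guards. Terms involving two or more axes turn out to be dominated by the peak itself.

\subsection{Estimates Along One Axis}

In this subsection we drop the index $l$. For $a\le b\le c$, a $2\times2$ minor gives $0\le\rho(a,c)\le\rho(a,b)\rho(b,c)$. So correlation decreases as points move apart, and
\begin{equation}\label{eq:steps}
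\rho(a,b)\le2^{-d(a,b)},\qquad
d(a,b)+d(b,c)\le d(a,c)\le d(a,b)+d(b,c)+1 .
\end{equation}
The last inequality holds for any ordering of the points. Also, $d(a,b)=0$ exactly when $\rho(a,b)>1/2$.

Set $a^0=a$ and $a^{j+1}=\min\{t>a^j:\rho(a^j,t)\le1/2\}$, for as long as this is defined. By induction, a point $t\ge a$ has $d(a,t)\ge j$ exactly when $a^j$ exists and $a^j\le t$. Define $a^{-j}$ in the same way to the left.

Let $P_a$ be the orthogonal projection onto $\phi(a)^\perp$. We will use Schur's determinant formula. If $M$ is the Gram kernel of the features after independent vectors $\phi(z_1),\dots,\phi(z_r)$ are projected out, then
\begin{equation}\label{eq:schur}
\det M[\mathbf t;\mathbf t']=\det\rho[\mathbf z,\mathbf t;\mathbf z,\mathbf t']\big/\det\rho[\mathbf z;\mathbf z],
\end{equation}
where the brackets list rows and columns.

\begin{lemma}[Proof in Appendix~\ref{app:decay}]\label{lem:decay}
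Let $P$ be an orthogonal projection, and let $\theta\le x_1<\dots<x_m\le t\le t'$ with $m\ge2$. Assume that $\rho(x_j,x_{j+1})\le1/2$, that $\|(\Id-P)\phi(x_j)\|_2\le2^{-j}$, and that the Gram kernel $M$ of $P\phi$ is $\mathrm{TP}_3$ on these points. Then
\[
|\ip{Pf}{\phi(\theta)}|\le C\,2^{-m}\|f\|_2\,M(x_1,\theta)
\qquad\text{for all }f\in\operatorname{span}\{\phi(t),\phi(t')\}.
\]
\end{lemma}

Let $\cD(t)$ be the closure of the set of vectors of norm at most one that lie in $\operatorname{span}\{\phi(t),\phi(t')\}$ for some $t'$ with $d(t,t')\le1$. We call its elements \emph{doublets} at $t$. They play the role of features and their normalized derivatives.

\begin{lemma}\label{lem:doublet}
If $g\in\cD(s)$ and $f\in\cD(t)$, then $|\ip fg|\le C2^{-d(s,t)}$.
\end{lemma}

\begin{proof}
We may assume that $s<t$ and $m:=d(s,t)-4\ge2$. By density, we may also assume that $g$ is spanned by features at $s_1\le s_2$ and $f$ by features at $t_1\le t_2$, chosen as in the definition. By \eqref{eq:steps} there are points $s_2=x_0<\dots<x_m\le t_1$ with consecutive correlations at most $1/2$.

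Apply Lemma~\ref{lem:decay} with $(P,\theta)=(\Id,s_1)$ and with $(P,\theta)=(P_{s_1},s_2)$. In the second case the kernel is $\mathrm{TP}_3$ to the right of $s_1$ by \eqref{eq:schur}, and $\rho(s_1,x_j)\le2^{-j}$. We obtain
\[
|\ip f{\phi(s_1)}|\le C2^{-m},\qquad
|\ip f{P_{s_1}\phi(s_2)}|\le C2^{-m}\|P_{s_1}\phi(s_2)\|_2 .
\]
The vector $g$ is a combination of the orthogonal vectors $\phi(s_1)$ and $P_{s_1}\phi(s_2)$, so the claim follows.
\end{proof}

\paragraph{The guard at $a$.}
If $a=\max I$, put $\tau=0$. Otherwise take points $z_\nu>a$ of $I$ tending to $\inf\{z\in I:z>a\}$, all equal to this infimum if it exceeds $a$. Let $\tau$ be a subsequential limit of $P_a\phi(z_\nu)/\|P_a\phi(z_\nu)\|_2$. In both cases $\tau\in\cD(a)$. Let $\Pi$ be the projection onto $\{\phi(a),\tau\}^\perp$.

The Gram kernel of $\Pi\phi$ is $\mathrm{TP}_3$ on all of $I$. To see this, apply \eqref{eq:schur} with $\mathbf z=(a,z_\nu)$ to points outside the interval $(a,z_\nu)$. Moving the adjacent pair $a,z_\nu$ to its sorted position is an even permutation, so Condition~\ref{cond} gives a nonnegative minor. Any fixed point is outside $(a,z_\nu)$ for large $\nu$, and we pass to the limit. If $a=\max I$, use $\mathbf z=(a)$.

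By Lemma~\ref{lem:doublet}, there is an absolute integer $n_0\ge1$ such that
\begin{equation}\label{eq:n0}
\|(\Id-\Pi)\phi(x)\|_2\le2^{\,n_0-1-d(a,x)}\qquad\text{for all }x\in I .
\end{equation}
The guard is $w_a:=\Pi\phi(a^{n_0})+\Pi\phi(a^{-n_0})$, where a term is omitted if its point does not exist. It satisfies
\[
w_a\perp\phi(a),\qquad\|w_a\|_2\le2,\qquad\ip{w_a}{\phi(\theta)}\ge0\quad\text{for all }\theta .
\]

\paragraph{Local norm and size.}
For $h\perp\phi(a)$, define
\[
|h|_a:=\inf\Big\{\sum_\nu|\alpha_\nu|:\ h=\sum_\nu\alpha_\nu P_af_\nu,\ f_\nu\in\cD(t_\nu),\ d(a,t_\nu)\le n_0+2\Big\}.
\]
This is a norm on the subspace where it is finite. We have $\|h\|_2\le|h|_a$ and $|w_a|_a\le4$.

We say that $g\perp\phi(a)$ has \emph{size at most $z$} at $a$ if $|\ip gh|\le z|h|_a$ whenever $|h|_a<\infty$, and if $g=g^\flat+g^\sharp$ with
\[
|g^\flat|_a\le z,\qquad
|\ip{g^\sharp}{\phi(\theta)}|\le z\ip{w_a}{\phi(\theta)}\quad\text{whenever }\rho(a,\theta)>1/2 .
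\]
Thus $g^\flat$ can be cancelled locally, and $g^\sharp$ is dominated by the guard. Size is homogeneous and subadditive. Since $g^\flat$ and $w_a$ are orthogonal to $\phi(a)$, size at most $z$ implies
\begin{equation}\label{eq:sine}
|\ip g{\phi(\theta)}|\le3z\sqrt{1-\rho(a,\theta)^2}\qquad\text{whenever }\rho(a,\theta)>1/2 .
\end{equation}

\begin{lemma}\label{lem:size}
Let $a,b\in I$. Put $\bar\rho=\rho(a,b)$ if $d(a,b)=0$, and $\bar\rho=2^{-d(a,b)}$ otherwise. Let $\kappa=(1-\bar\rho^2)^{1/2}$, and suppose that $|h|_b<\infty$. Then
\begin{enumerate}
\item[(i)] $P_a\phi(b)$ has size at most $C\bar\rho\kappa$ at $a$;
\item[(ii)] $|\ip h{\phi(a)}|\le C\bar\rho\kappa|h|_b$;
\item[(iii)] $P_ah$ has size at most $C\bar\rho|h|_b$ at $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $P_af$ has size at most $C2^{-d(a,t)}$ for every $f\in\cD(t)$. The required bound on inner products follows from Lemma~\ref{lem:doublet} and \eqref{eq:steps}. If $d(a,t)\le n_0+2$, take $g^\flat=P_af$ and $g^\sharp=0$.

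Otherwise take $g^\flat=\ip f\tau\tau$ and $g^\sharp=\Pi f$. Lemma~\ref{lem:doublet} bounds $|g^\flat|_a$. If $t>a$, apply Lemma~\ref{lem:decay} with $P=\Pi$, $x_j=a^{n_0+j-1}$ and $m=d(a,t)-n_0-1$. Its hypotheses follow from \eqref{eq:steps} and \eqref{eq:n0}, and its conclusion passes to the closure $\cD(t)$. For $\rho(a,\theta)>1/2$ it gives
\[
|\ip{\Pi f}{\phi(\theta)}|\le C2^{-d(a,t)}\ip{\Pi\phi(a^{n_0})}{\phi(\theta)}
\le C2^{-d(a,t)}\ip{w_a}{\phi(\theta)} .
\]
If $t<a$, use the mirror image of that lemma with the same $\Pi$.

Now $h$ is a combination of doublets at points $t$ with $d(b,t)\le n_0+2$, with coefficients of total magnitude at most $3|h|_b$. This proves (iii). It also proves (i) and (ii) when $d(a,b)\ge1$, since then $\kappa\ge\sqrt3/2$.

If $d(a,b)=0$, then $\bar\rho>1/2$. In this case $P_a\phi(b)$ is $\kappa$ times a doublet at $a$, which gives (i). Finally, $h\perp\phi(b)$ gives $|\ip h{\phi(a)}|\le\kappa\|h\|_2$, which is (ii).
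\end{proof}

\subsection{Interaction Between Two Sources}

We return to $p$ dimensions. Given $a\in I$, write $h^{[l]}$ for $\phi(a)$ with its $l$th factor replaced by $h$. A vector is \emph{local at $a$} if it has the form
\[
x=\alpha\phi(a)+\sum_lh_l^{[l]},\qquad
\|x\|_a:=|\alpha|+\Big(\sum_l|h_l|_{a_l}^2\Big)^{1/2}<\infty .
\]
Taking the $\ell_2$ norm over the axes keeps the estimates below independent of $p$. For $\gamma\in[0,\infty)^p$, set
\[
w_{a,\gamma}:=\sum_l\gamma_lw_{a_l}^{[l]},\qquad G_{a,\gamma}:=\ip{w_{a,\gamma}}{\phi}.
\]
Then $G_{a,\gamma}\ge0$, $G_{a,\gamma}(a)=0$ and $\|w_{a,\gamma}\|_a\le4\|\gamma\|_2$. We bound interactions by the weight
\[
\omega(a,b):=\prod_l\lambda\big(d_l(a_l,b_l)\big),\qquad
\lambda(0):=1,\quad\lambda(n):=\tfrac32\,2^{-n}\quad(n\ge1).
\]

\begin{lemma}\label{lem:pair}
Let $a,b\in I$, and let $x$ be local at $b$. There are a vector $v$ local at $a$ and $\gamma\in[0,\infty)^p$ such that $\|v\|_a+\|\gamma\|_2\le C\omega(a,b)\|x\|_b$ and
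\begin{equation}\label{eq:pair}
|\ip{x-v}{\phi(\theta)}|\le G_{a,\gamma}(\theta)+C\omega(a,b)\|x\|_b\big(1-\rho(a,\theta)\big)
\quad\text{whenever }\rho(a,\theta)>1/2 .
\end{equation}
Moreover, every $x'$ local at $a$ satisfies
\begin{equation}\label{eq:inner}
|\ip x{x'}|\le C\omega(a,b)\|x\|_b\|x'\|_a .
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ have components $\alpha$ and $h_l$ at $b$, with $\|x\|_b=1$. Take $\bar\rho_l,\kappa_l$ from Lemma~\ref{lem:size}, and put $R=\prod_l\bar\rho_l$ and $S=\sum_l\kappa_l^2$. Since $ue^{(1-u^2)/4}\le1$ on $[0,1]$ and $e^{1/4}<3/2$,
\begin{equation}\label{eq:envelope}
Re^{S/4}\le\omega(a,b).
\end{equation}
On each axis we have orthogonal decompositions
\[
\phi_l(b_l)=\bar\rho_l\big(r_l\phi_l(a_l)+f_l\big),\qquad
h_l=\bar\rho_l\big(r'_l\phi_l(a_l)+f'_l\big),
\]
with $0\le r_l\le1$. By Lemma~\ref{lem:size}, $f_l$ and $f'_l$ have sizes at most $C\kappa_l$ and $C|h_l|_{b_l}$. The same lemma and the Cauchy--Schwarz inequality give $\sum_l|r'_l|\le C\sqrt S$.

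Substitute these expressions into $x/R$ and expand. As in the Hoeffding decomposition \cite{H}, we group the terms by their degree, which is the number of factors of type $f$ or $f'$. Each term contains either $\alpha$ or exactly one primed quantity.

\emph{Degree zero.} These terms add up to $\alpha_0\phi(a)$, with $|\alpha_0|\le1+C\sqrt S$.

\emph{Degree one.} These terms add up to $\sum_lg_l^{[l]}$, where $g_l=A_lf_l+B_lf'_l$ with $|A_l|\le1+C\sqrt S$ and $|B_l|\le1$. So $g_l$ has size at most
\[
z_l:=C(1+\sqrt S)\kappa_l+C|h_l|_{b_l},\qquad\text{and}\qquad\|z\|_2\le C(1+S).
\]

\emph{Degree at least two.} Fix $t=(t_1,\dots,t_p)$ with $U:=\rho(a,t)>1/2$. Then
\[
s^2:=\sum_l\big(1-\rho_l(a_l,t_l)^2\big)\le-2\log U\le4(1-U)\le2 .
\]
By \eqref{eq:sine} and the Cauchy--Schwarz inequality,
\[
Y:=\sum_l|\ip{f_l}{\phi_l(t_l)}|\le C\sqrt S\,s,\qquad
Y':=\sum_l|\ip{f'_l}{\phi_l(t_l)}|\le Cs .
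\]
The $j$th elementary symmetric function of nonnegative numbers with sum $Y$ is at most $Y^j/j!$. So the inner product of these terms with $\phi(t)$ has magnitude at most
\[
(1+C\sqrt S)(e^Y-1-Y)+Y'(e^Y-1)
\le C(1+S)^{3/2}e^{C\sqrt S}s^2\le Ce^{S/4}(1-U).
\]

Take $v=R\big(\alpha_0\phi(a)+\sum_l(g_l^\flat)^{[l]}\big)$ and $\gamma=Rz$. The terms $g_l^\sharp$ contribute at most $G_{a,\gamma}$ to the left side of \eqref{eq:pair}. Both claims about $v$ and $\gamma$ now follow from \eqref{eq:envelope}.

Finally, let $x'$ have components $\alpha'$ and $h'_l$ at $a$. It is orthogonal to all terms of degree at least two. Hence $|\ip x{x'}|\le R\big(|\alpha_0\alpha'|+\sum_lz_l|h'_l|_{a_l}\big)$, which gives \eqref{eq:inner}.
\end{proof}

\subsection{Summing Over the Support}

The dimension enters only through the next lemma, a packing argument in the style of Kraft's inequality.

\begin{lemma}\label{lem:pack}
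If $\Delta\ge5$, then for every $a\in I$,
\[
\sum_j\omega(a,\theta_j)\le\min\big\{(1+12\cdot2^{-\Delta})^p,\ 1+3k2^{-\Delta}\big\}.
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Put $m=\Delta-1$ and $n_{jl}=\operatorname{sign}(\theta_{j,l}-a_l)\,d_l(a_l,\theta_{j,l})$. By \eqref{eq:steps}, any two sources have $|n_{il}-n_{jl}|\ge m$ for some $l$. With $J(n)=\{n,\dots,n+m-1\}$, the boxes $\prod_lJ(n_{jl})\subset\mathbb Z^p$ are therefore disjoint.

Let $\pi_0$ be the uniform probability measure on $\{0,1,m-2,m-1\}$. It gives $J(n)$ mass $1$ if $n=0$, mass $3/4$ if $|n|=1$, mass $1/2$ if $2\le|n|\le m-2$, and mass $1/4$ if $|n|=m-1$. In each case the mass is at least $\lambda(|n|)$.

So $\pi=\pi_0+\sum_{|n|\ge m}\lambda(|n|)\delta_n$ satisfies $\pi(J(n))\ge\lambda(|n|)$ for all $n$. Its total mass is $1+6\cdot2^{-m}$. Summing $\pi^{\otimes p}$ over the boxes gives the first bound.

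For the second bound, use $\pi_0^{\otimes p}$. The sources with all $|n_{jl}|<m$ contribute at most $1$ in total. Each other source contributes at most $\lambda(m)=3\cdot2^{-\Delta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}\label{sec:build}

We fix a small absolute constant $\epsilon\le1/4$, and then an absolute $\eta\le1/20$ that is small relative to $\epsilon$. By Lemma~\ref{lem:pack}, we can choose $C_0$ so that \eqref{eq:sep} implies
\begin{equation}\label{eq:sum}
\sum_j\omega(\theta,\theta_j)\le1+\eta\qquad\text{for all }\theta\in I .
\end{equation}
On $\cN_i$ we have $\omega(\cdot,\theta_i)=1$. So these sets are disjoint, and $\sum_{j\ne i}\omega(\theta_i,\theta_j)\le\eta$. Below we abbreviate the subscript $\theta_i$ to $i$, and write $U_i=\rho(\theta_i,\cdot)$.

\paragraph{Construction.}
Fix signs $\xi$ and vectors $\beta_i\in[0,\infty)^p$ with $\|\beta_i\|_2\le\epsilon$. Start from
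\[
x_i^0=\xi_i\big(\phi(\theta_i)-w_{i,\beta_i}\big),\qquad\|x_i^0\|_i\le2 .
\]
Given the vectors $x_j^n$, apply Lemma~\ref{lem:pair} with $a=\theta_i$, $b=\theta_j$ and $x=x_j^n$ to obtain $v_{ij}^n$ and $\gamma_{ij}^n$. Define
\[
\gamma_i^{n+1}=\sum_{j\ne i}\gamma_{ij}^n,\qquad
x_i^{n+1}=-\sum_{j\ne i}v_{ij}^n-\xi_iw_{i,\gamma_i^{n+1}} .
\]
Then $\|x_i^{n+1}\|_i+\|\gamma_i^{n+1}\|_2\le C\eta\max_j\|x_j^n\|_j$. For small $\eta$, the series
\[
q=\sum_i\sum_{n\ge0}x_i^n,\qquad\gamma_i=\sum_{n\ge1}\gamma_i^n
\]
converge, with $\sum_{n\ge1}\|x_i^n\|_i\le\epsilon$ and $\|\gamma_i\|_2\le\epsilon$. By \eqref{eq:inner} and \eqref{eq:sum}, $\|q\|_2^2\le Ck$.

\paragraph{Bounding $Q$ in the near regions.}
By construction,
\[
Q-\ip{x_i^0}\phi+\xi_iG_{i,\gamma_i}=\sum_{n\ge0}\sum_{j\ne i}\ip{x_j^n-v_{ij}^n}\phi .
\]
By \eqref{eq:pair}, the right side has magnitude at most $G_{i,\gamma_i}+C\eta(1-U_i)$ on $\cN_i$. Taking $C\eta\le1/2$, we obtain on $\cN_i$
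\begin{equation}\label{eq:twosided}
\tfrac12(1-U_i)+G_{i,\beta_i}\ \le\ 1-\xi_iQ\ \le\ \tfrac32(1-U_i)+G_{i,\beta_i}+2G_{i,\gamma_i}.
\end{equation}
In particular, $Q(\theta_i)=\xi_i$.

\paragraph{Bounding $Q$ in the far region.}
The difference $q-\sum_j\xi_j\phi(\theta_j)$ is a sum of one local vector at each source, each of norm at most $5\epsilon$. Apply \eqref{eq:inner} with $a=\theta$ and $x'=\phi(\theta)$, and then \eqref{eq:sum}. For small $\epsilon$,
\[
\Big|Q-\sum_j\xi_jU_j\Big|\le C\epsilon\le\tfrac1{20}\qquad\text{on }I .
\]
Suppose that $\omega(\theta,\theta_i)=1$ for some $i$. Then $\sum_{j\ne i}U_j(\theta)\le\eta$, so $|Q(\theta)-\xi_iU_i(\theta)|\le1/10$. This gives $\xi_iQ(\theta)>0$ if $\theta\in\cN_i$, and $|Q(\theta)|\le3/5$ if $\theta\in\cF$.

Otherwise $U_j(\theta)\le\frac23\omega(\theta,\theta_j)$ for all $j$. Then $|Q(\theta)|\le\frac23(1+\eta)+\frac1{20}\le\frac34$.

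\paragraph{The two certificates.}
Run the construction with signs $\zeta$ and $\beta_i=0$. This gives $\tilde q$ and vectors $\tilde\gamma_i$. Run it again with signs $\xi$ and $\beta_i=\tilde\gamma_i$ to get $q$. By \eqref{eq:twosided}, on $\cN_i$,
\[
0\le1-\zeta_i\tilde Q\le\tfrac32(1-U_i)+2G_{i,\tilde\gamma_i}\le3(1-\xi_iQ).
\]
This completes the proof.\qed

\section{Counterexamples}\label{sec:counter}

\subsection{Proof of Proposition~\ref{prop:log}}

Take $I_l=\{0,\dots,\Delta\}$ and $\rho_l(t,t')=2^{-|t-t'|}$. This kernel is positive definite and totally positive of every order \cite{K}, and $d_l(0,\Delta)=\Delta$. Take the support $\{0,\Delta\}^p$, so $k=2^p$.

The Gram matrix of the support is a $p$-fold Kronecker power. The alternating sign vector $\chi=(1,-1)^{\otimes p}$ is an eigenvector, with eigenvalue $(1-2^{-\Delta})^p$. Put
\[
c=\delta\,k^{-1/2}(1-2^{-\Delta})^{-p/2}\chi .
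\]
The amplitudes $c$ and $-c$ both produce data of norm $\delta$, so both are consistent with the observation $y=0$. For one of them the error is at least $\|c\|_1\ge\exp(p2^{-\Delta-1})\sqrt k\,\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:grid}}

Suppose that $\sigma=1$ and that the samples on an axis are at least $2$ apart. The response vector at a sample has norm at least one. So consecutive samples have correlation at most
\begin{equation}\label{eq:gap}
2\sum_{m\ge0}e^{-2m^2-2(m+1)^2}<1/2 .
\end{equation}

We may assume that $L$ is an integer. Take the grid $\{0,2,\dots,2L\}\times\{0,H\}$ and the rectangle $I=[0,2L]\times[-1,H]$. Place the sources at $\theta_1=(0,0)$ and $\theta_2=(2L,0)$. By \eqref{eq:gap}, their separation is at least $L$.

Move the sensor $(2L,0)$ to $s^*=(2L,H^{-2})$, and let $H\to\infty$. Every entry of the normalized feature vector changes by a factor $1+O(1/H)$, uniformly on $I$. The entries are positive, so the same holds for $\rho$.

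Suppose that $\mu$ solves the perturbed problem along a sequence $H\to\infty$. By finite-dimensional duality there is $q$ with $|Q|\le1$ on $I$ and $Q(\theta_1)=Q(\theta_2)=1$. The matrix of features at the original grid points converges to a block-diagonal matrix, whose two blocks are normalized Gaussian kernel matrices. This limit is invertible, so $q$ stays bounded.

The vertical derivative of $Q$ vanishes at both sources. Writing $s_2$ for the height of the sensor $s$ and $\phi_s$ for the corresponding entry, this reads
\[
\sum_ss_2\,\phi_s(\theta_i)\big(q_s-\phi_s(\theta_i)\big)=0,\qquad i=1,2 .
\]
The top row contributes $O(He^{-H^2/2})$. The only other contribution comes from $s^*$, where $s_2=H^{-2}$ and $\phi_{s^*}(\theta_i)$ has a positive limit. Hence $q_{s^*}-\phi_{s^*}(\theta_i)\to0$ for both $i$. This is impossible, because the two limits have ratio $e^{-2L^2}$.\qed

\subsection{Proof of Proposition~\ref{prop:old}}

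Let $L\ge3$ be an integer and $\sigma=1$. Take the samples $s_0=0$ and $s_j=2j+2$ for $1\le j\le L$. By \eqref{eq:gap}, any sources $\theta_1<0$ and $\theta_2>s_L$ have separation at least $L$. We take $I$ to contain both in its interior.

Let $V_i=\operatorname{span}\{\phi(\theta_i),\phi'(\theta_i)\}$. The certificate is determined by $q\in V_1+V_2$ and $q-\phi(\theta_i)\perp V_i$. Write $u_j$ for the entries of $\phi(\theta_2)$. Then $V_2$ consists of the vectors $(\ell(s_j)u_j)_j$ with $\ell$ affine.

As $\theta_1\to-\infty$, we have $\phi(\theta_1)\to e_0$ and $V_1\to\operatorname{span}\{e_0,e_1\}$. This plane meets $V_2$ only at $0$, so $q$ has a limit $q^\infty$. It satisfies $q_0^\infty=1$, $q_1^\infty=0$ and $q_j^\infty=(1+\ell(s_j))u_j$ for $j\ge2$, where the affine function $\ell$ solves
\[
\sum_{j\ge2}\ell(s_j)\,u_j^2\,(1,s_j)=u_1^2\,(1,s_1)-(1-u_0)u_0\,(1,0).
\]
As $\theta_2\to\infty$, $u_j\asymp e^{-\theta_2(s_L-s_j)}$. The right side is $O(e^{-8\theta_2})$, while the smallest eigenvalue of this $2\times2$ system is at least of order $e^{-4\theta_2}$. So $\ell\to0$, and we can fix $\theta_2$ with $q_2^\infty>0$.

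Put $t=e^{4\theta}$ and $b_j=e^{-s_j^2/2}$. Then $Q-1$ has the sign of
\[
F(t)=\sum_jq_jb_jt^{s_j/4}-\Big(\sum_jb_j^2t^{s_j/2}\Big)^{1/2}.
\]
At $t_1=e^{4\theta_1}$ we have $F=F'=0$ and $F''=\frac34q_2b_2t_1^{-1/2}+O(1)$. This is positive once $\theta_1$ is sufficiently negative, so $Q>1$ at points near $\theta_1$.\qed

\section{Conclusion and Future Work}

For product models with totally positive factors, separation in half-widths of the correlation is enough for exact and stable recovery on every grid. The separation needed for stability with an absolute constant is $\log_2p+O(1)$.

Three questions remain open. We have not computed $C_0$, and the value given by this proof is too large for practical use. Proposition~\ref{prop:log} concerns stability, and we do not know whether noiseless recovery needs any growth in $p$. We also do not claim that the order five in Condition~\ref{cond} is the smallest possible.

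\appendix

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

Write $g=P\phi$ and $x=x_{m-1}$. For ordered points $a\le b\le c$, a $2\times2$ minor gives
\begin{equation}\label{eq:tp2}
0\le M(a,c)M(b,b)\le M(a,b)M(b,c).
\end{equation}
The hypotheses imply $M(x_j,x_j)\ge1-4^{-j}$ and $M(x_j,x_{j+1})\le\frac12(1+4^{-j})$. Hence
\[
M(\theta,x_{j+1})\le\frac12\cdot\frac{1+4^{-j}}{1-4^{-j}}\,M(\theta,x_j),
\qquad\text{so}\qquad M(\theta,x)\le C2^{-m}M(\theta,x_1).
\]
It remains to prove $|\ip{Pf}{g(\theta)}|\le C\|Pf\|_2M(\theta,x)$.

By \eqref{eq:tp2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:first}
0\le M(\theta,z)\le2M(\theta,x)\|g(z)\|_2\qquad\text{for }z\in\{t,t'\}.
\end{equation}
This settles the case in which $g(t)$ and $g(t')$ are linearly dependent. Otherwise, let $M'$ be the Gram kernel after $g(t)$ is projected out, and let $h$ be the resulting projection of $g(t')$. Applying \eqref{eq:tp2} to $x<x_m\le t$, we get
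\[
M'(x,x)=M(x,x)-\frac{M(x,t)^2}{M(t,t)}
\ge M(x,x)-\frac{M(x,x_m)^2}{M(x_m,x_m)}
\ge\frac34-\frac{(5/8)^2}{15/16}=\frac13 .
\]
Also by \eqref{eq:tp2}, both $M'(\theta,t')$ and $M'(x,t')$ are nonpositive. The minor of $M$ with rows $(\theta,x,t)$ and columns $(x,t,t')$ is nonnegative, and it equals
\[
M(t,t)\big[M'(\theta,t')M'(x,x)-M'(\theta,x)M'(x,t')\big].
\]
Since $M'(\theta,x)\le M(\theta,x)$, it follows that
\[
|\ip h{g(\theta)}|=|M'(\theta,t')|
\le M(\theta,x)\frac{|M'(x,t')|}{M'(x,x)}\le\sqrt3\,M(\theta,x)\|h\|_2 .
\]
The vector $Pf$ is a combination of the orthogonal vectors $g(t)$ and $h$. This bound and \eqref{eq:first} therefore complete the proof.\qed

\section{The Three Models and Proof of Corollary~\ref{cor}}\label{app:models}

\paragraph{Total positivity and injectivity.}
All ordered minors of the kernel $e^{st}$ are positive \cite{K}. The Gaussian kernel is obtained from it by rescaling the variables and multiplying rows and columns by positive numbers. The kernel $e^{-st}$ is obtained by reversing the order of the samples.

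For the heat kernel we use the Karlin--McGregor theorem \cite{KM}. For a strong Markov process on an interval with continuous paths, the ordered minors of the transition density are the transition densities of independent copies killed on collision. So they are nonnegative. A $2\times2$ minor, as a function of time and of $s<s'$, is a nonnegative solution of a uniformly parabolic equation, and it is not identically zero at small times. Harnack's inequality, applied after even reflection at the endpoints, shows that it is positive. The heat kernel is continuous by the De Giorgi--Nash theorem.

In all three cases the Cauchy--Binet formula shows that $\sum_{s\in S_l}\psi_l(s,t)\psi_l(s,t')$ is totally positive of every order. Normalization preserves this property. The map $\phi_l$ is injective because the $2\times2$ minors of $\psi_l$ do not vanish.

Aronson's theorem \cite{A} bounds the heat kernel on $\R$ above and below by Gaussians, with constants depending only on the bounds for $K_l$. Extending $K_l$ evenly and periodically and summing over images gives \eqref{eq:gauss} for $T\le1$.

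\paragraph{Proof of Corollary~\ref{cor}.}
Fix an axis. Let $m_-$ and $m_+$ be the smallest and largest of the counts in the definition of $B$. For a sample $s\in I_l$, the response vector at $s$ has squared norm at least $m_-/A^2$. Every interval of length $\sigma$ contains at most $m_+$ samples. For samples $s,s'\in I_l$ with midpoint $\bar s$, it follows that
\[
\rho_l(s,s')\le\frac{A^4}{m_-}\,e^{-(s-s')^2/(2A\sigma^2)}\sum_{t\in S_l}e^{-2(t-\bar s)^2/(A\sigma^2)}
\le C'_AB\,e^{-(s-s')^2/(2A\sigma^2)} .
\]
This is at most $1/2$ when $|s-s'|\ge C_A\sigma\sqrt{1+\log B}$ for a suitable $C_A$. The samples in the hypothesis therefore show that $\Delta\ge\log_2p+C_0$, and Theorem~\ref{thm:exact} applies.\qed

\end{document}
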